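# CONSERVATION LAWS IN TWO-LAYER CLIFFORD CIRCUITS: A SHORT PROOF OF COMPLETENESS AND RANK SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conservation law of a parameterized quantum circuit is a function of its angles that gradient flow preserves on every dataset. Nguyen et al. (2026) classified these laws for a family of two-layer circuits with Clifford entanglers, and computed the gap between the rank of the measurement Jacobian and the rank of its Lie closure. We give a shorter, self-contained proof of the full theorem, including completeness among $C^1$ laws at singular parameters. In the frame that rotates with the first layer, the terms of the measurement differential lie along different Pauli strings. The rows of the Jacobian can therefore be read from one formula, with no kernel to compute, and one Lie bracket finishes the classification. The same formula identifies the exact condition on the entangler under which the theorem holds.

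## 1 INTRODUCTION

A trained model remembers part of its initialization, because some functions of the parameters stay constant under gradient flow whatever the data. Exhibiting such functions is often easy. The harder task is to show that a given list contains all of them.

**Conservation Laws.** Marcotte et al. (2023) related this task to the Lie algebra generated by the gradient fields of the model. Where that algebra has constant rank, its codimension counts the independent local laws. Its rank can exceed that of the Jacobian, in which case the model has more symmetries than laws (Nguyen & Montúfar, 2026).

**Parameterized Quantum Circuits.** Nguyen et al. (2026) carried this program over to quantum circuits. Circuits with commuting generators reduce to linear algebra. Their principal result, Theorem 4.6, concerns noncommuting two-layer circuits with a Clifford entangler. It lists all laws and evaluates both ranks, and it yields a rank gap that grows linearly with the number of qubits.

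**Challenges in the Existing Proof.** The only earlier proof we know is the original one, which goes through the kernel of the Jacobian. Three successive orthogonality arguments separate the supports, the scalar coefficients and the tensor factors. Local kernels are then determined for five types of qubit. Finally, vector fields orthogonal to those kernels are exhibited, so that their brackets can be taken. The theorem needs only these last fields, and we obtain them directly.

**Contribution.** The classification is due to Nguyen et al. (2026). This paper adds the following.

(i) We show that, in a rotating Pauli basis, the product rule already displays the rows of the Jacobian. This replaces the passage to the kernel and back, and it treats all qubits at once.

(ii) We deduce the full theorem from one bracket and one $2\times2$ determinant. The proof uses no lemma of the original paper, no Frobenius theorem and no expansion of flow commutators.

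(iii) As a by-product, we weaken the hypothesis on the entangler to one that is necessary and sufficient.

**Notation.** The letters $A,B,C,T$ range over $\{X,Y,Z\}$, and $T_j$ is the Pauli matrix $T$ on qubit $j$. A Pauli string is a tensor product of letters $I,X,Y,Z$, possibly with a sign. Its support is the set of qubits whose letter is not $I$. The $4^n$ unsigned strings form a real basis of the Hermitian matrices. Gradients and $\langle\cdot,\cdot\rangle$ are Euclidean. A vector field $V$ acts on functions by $Vh=\langle V,\nabla h\rangle$, and $[V,W]=VW-WV$.

**Organization.** Section 2 sets up the problem, Section 3 describes the Jacobian, and Section 4 states the classification and its extension. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 PRELIMINARIES

This section recalls the circuits and the training dynamics studied by Nguyen et al. (2026).

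### 2.1 Two-Layer Clifford Circuits

Let $n\ge3$, and let $\theta=(\phi_{\ell,j},\beta_{\ell,j},\omega_{\ell,j})_{\ell\le2,\,j\le n}$ range over an open set $\Theta\subseteq\mathbb R^{6n}$. With $R_T(t)=e^{-itT/2}$, the circuit is

$$U=E_2R_2E_1R_1,\qquad R_\ell=\bigotimes_{j=1}^nR_Z(\omega_{\ell,j})R_Y(\beta_{\ell,j})R_Z(\phi_{\ell,j}).$$

The unitaries $E_1,E_2$ are fixed, $E_1$ is Clifford, and the observable $M_0$ satisfies $E_2^\dagger M_0E_2=Z_k$ for some qubit $k$. The measurement map is $\Phi=U^\dagger M_0U$, and the prediction on a density matrix $\rho$ is $F_\rho=\operatorname{tr}(\rho\Phi)$.

Since $E_1$ is Clifford, the three operators $P_A=E_1^\dagger A_kE_1$ are Pauli strings. The hypothesis of the theorem is

$$P_X,\ P_Y,\ P_Z\ \text{ have pairwise distinct supports.}\tag{S}$$

Because $P_Y=iP_XP_Z$, their three letters at any qubit are $(I,I,I)$, a permutation of $(T,T,I)$, or a permutation of $(X,Y,Z)$. We place the qubit in $S_0$, $S_T$ or $S_3$ accordingly. The sizes of these sets are $n_0,n_X,n_Y,n_Z,n_3$.

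Conjugating $Z_k$ by the second layer and then by $E_1$ gives

$$\Phi=R_1^\dagger MR_1,\qquad M=\sum_Aa_AP_A,\tag{1}$$

where

$$(a_X,a_Y,a_Z)=(-\sin\beta_{2,k}\cos\phi_{2,k},\ \sin\beta_{2,k}\sin\phi_{2,k},\ \cos\beta_{2,k}).$$

The ranks will be computed on the open dense set

$$\Omega_{\mathrm C}=\{\theta\in\Theta:\ a_Xa_Ya_Z\ne0,\ \ \sin\beta_{1,j}\ne0\text{ for all }j\notin S_0\}.$$

### 2.2 Conservation Laws and the Two Ranks

Expand $\Phi=\sum_Qf_QQ$ in the Pauli basis. The fields $\nabla f_Q$ are the rows of the Jacobian of $\Phi$. Let $\mathcal W(\theta)$ be their span at $\theta$, and let $\mathcal L(\theta)$ be the span at $\theta$ of these fields and all their iterated brackets. Set

$$r_0=\dim\mathcal W=\operatorname{rank}\mathrm d\Phi,\qquad r_{\mathrm{Lie}}=\dim\mathcal L.$$

We call a finite family of smooth fields on an open set *generating* if its members are combinations of the $\nabla f_Q$ with smooth coefficients, and conversely. Any generating family gives the same $\mathcal W$. It also gives the same $\mathcal L$, by the Leibniz rule $[fV,gW]=fg[V,W]+f(Vg)W-g(Wf)V$.

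Training on a dataset $(\rho_i,y_i)_{i\le N}$ follows the flow

$$\dot\theta=-\frac\eta N\sum_{i=1}^N\nabla_\theta\, l(F_{\rho_i}(\theta),y_i),\qquad\eta>0.$$

The labels come from a nonempty set $\mathcal Y\subseteq\mathbb R$. The loss $l$ is the squared loss, or any loss that is $C^2$ in its first argument and whose one-sample gradients span $\mathcal W$ at every point.

**Definition 2.1.** *Let $O\subseteq\Theta$ be open. A function $h\in C^1(O)$ is a* conservation law *if it is constant along every training trajectory in $O$, for every dataset.*

**Proposition 2.2.** *A function $h\in C^1(O)$ is a conservation law if and only if $\nabla h\perp\mathcal W$ throughout $O$.*

This criterion is standard (Marcotte et al., 2023; Nguyen et al., 2026). Appendix B.1 includes its proof.

## 3 THE MEASUREMENT JACOBIAN IN A ROTATING FRAME

In this section we find an explicit generating family. For a qubit $j$, abbreviate its first-layer angles to $(\phi,\beta,\omega)$ and define

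$$\begin{aligned}
V_{j,X}&=\sin\beta\cos\omega\,\partial_\phi-\sin\omega\,\partial_\beta,\\
V_{j,Y}&=\sin\beta\sin\omega\,\partial_\phi+\cos\omega\,\partial_\beta,\\
V_{j,Z}&=\cos\beta\,\partial_\phi+\partial_\omega.
\end{aligned}\tag{2}$$

When the parameters move with velocity $v$, the number $\langle V_{j,T},v\rangle$ is the angular velocity of qubit $j$ about the axis $T$. The three fields have determinant $\sin\beta$.

**Proposition 3.1** (Rows of the Jacobian)**.**

*(i) For all $\theta\in\Theta$ and $v\in\mathbb R^{6n}$,*

$$R_1\,\mathrm d\Phi(v)\,R_1^\dagger=\sum_A\langle\nabla a_A,v\rangle\,P_A+\sum_{(A,j,T)}\langle a_AV_{j,T},v\rangle\;iT_jP_A,\tag{3}$$

*where the second sum runs over the triples for which $T_j$ anticommutes with $P_A$.*

*(ii) Under* (S)*, the following fields are pointwise independent and generating on $\Omega_{\mathrm C}$:*

$$\partial_{\phi_{2,k}},\qquad\partial_{\beta_{2,k}},\qquad V_{j,T}\quad\text{for all }(j,T)\text{ with }j\notin S_0\cup S_T.\tag{4}$$

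See Appendix B.2 for the proof. Part (i) is the product rule. Part (ii) holds because no Pauli string occurs twice in (3), so each term is a separate row.

## 4 COMPLETE CONSERVATION LAWS AND RANK GAPS

We first state the classification under its original hypothesis, and then determine how far that hypothesis can be relaxed.

### 4.1 The Classification Theorem

**Theorem 4.1** (Nguyen et al., 2026, Theorem 4.6)**.** *Assume* (S)*.*

*(i) The $q=3n-2+3n_0+n_Z$ coordinates*

$$\{\omega_{2,k}\}\cup\{\phi_{2,j},\beta_{2,j},\omega_{2,j}\}_{j\ne k}\cup\{\phi_{1,j},\beta_{1,j},\omega_{1,j}\}_{j\in S_0}\cup\{\omega_{1,j}\}_{j\in S_Z}\tag{5}$$

*form a complete set of laws. That is, a $C^1$ function on an open subset of $\Theta$ is a conservation law if and only if it is locally a $C^1$ function of these coordinates. In particular, the maximal number of laws with linearly independent gradients is $q$.*

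*(ii) On $\Omega_{\mathrm C}$,*

$$r_0=2+2(n_X+n_Y+n_Z)+3n_3,\qquad r_{\mathrm{Lie}}=2+3(n_X+n_Y+n_3)+2n_Z,$$

*and hence $r_{\mathrm{Lie}}-r_0=n_X+n_Y$.*

Appendix B.3 derives the theorem from the list (4). The list also explains the special role of $S_Z$. A qubit in $S_T$ loses exactly the field $V_{j,T}$. Only $V_{j,Z}$ moves the angle $\omega_{1,j}$, so losing it freezes that angle. When $V_{j,X}$ or $V_{j,Y}$ is lost, a bracket restores the missing direction.

**Example 4.2** (Rank separation; Nguyen et al., 2026, Corollary 4.7)**.** Since $P_X$ and $P_Z$ anticommute, $n_3\ge1$, and the gap is at most $n-1$. To attain this value, take $k=n-1$, $M_0=Z_kZ_n$ and

$$E_1=E_2=\mathrm{CNOT}_{n\to k}\Big(\prod_{j\le n-2}\mathrm{CNOT}_{k\to j}\Big)\mathsf H_n,$$

where $\mathsf H_n$ is the Hadamard gate on qubit $n$. Then $P_X=X_1\cdots X_{n-1}$ and $P_Z=Z_{n-1}X_n$, while $P_Y$ has full support. Thus (S) holds with $n_3=1$ and $n_X=n-1$, which gives $r_0=2n+3$ and $r_{\mathrm{Lie}}=3n+2$.

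### 4.2 The Exact Condition on the Entangler

Hypothesis (S) is used only to keep the strings in (3) distinct. A weaker condition achieves this.

**Proposition 4.3** (Sharp hypothesis)**.** *Let $E_1$ be any Clifford unitary. If each of $P_X,P_Y,P_Z$ has at least two qubits in its support, then all conclusions of Theorem 4.1 hold. Otherwise, at every $\theta\in\Theta$, the rank $r_0$ is strictly smaller than the value in Theorem 4.1(ii).*

The proof is in Appendix B.4, and Theorem 4.1 does not depend on it. The next circuit satisfies the new condition but violates (S).

**Example 4.4** (Three equal supports)**.** Let $n=3$, $k=1$ and $E_1=\mathrm{CNOT}_{1\to2}\,\mathrm{CNOT}_{3\to1}\,\mathrm{CNOT}_{2\to3}$. Then $P_X=X_1X_2X_3$, $P_Y=-Y_1Y_2Y_3$ and $P_Z=Z_1Z_2Z_3$. The seven second-layer coordinates in (5) are a complete set of laws, and $r_0=r_{\mathrm{Lie}}=11$ on $\Omega_{\mathrm C}$.

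## 5 CONCLUSION

In a rotating Pauli basis, each first-layer row of the measurement Jacobian is a multiple of one angular velocity of one qubit. The Jacobian rank is then a count, and the Lie closure and the conservation laws follow from one bracket. For deeper circuits, several terms of the differential can share a Pauli string, and the present argument does not settle that case.

# Appendix

## A RELATED WORK

**The original proof.** Several ingredients here come from Nguyen et al. (2026, Appendix B.3.5). These are the factorization (1), the set $\Omega_{\mathrm C}$, the use of supports to tell the three strings apart, the Leibniz remark, and the passage to singular points by continuity. Our bracket is their two brackets written as one: the fields $F_X,F_Y,G$ that they choose orthogonal to the local kernels equal $V_{j,Y},-V_{j,X},V_{j,Z}$. The new step is Proposition 3.1, which identifies these fields as rows of the Jacobian. It removes the norm and tensor-orthogonality arguments, the five local kernels, and the return to their orthogonal complements.

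**Local symmetries of stabilizer codes.** The action of single-qubit rotations on sums of Pauli strings has long been studied for quantum codes (Rains, 1997). The closest precedent for our key step is Wirthmüller (2011, proof of Lemma 10). He expands the commutator of a local generator with a code projector and observes that the resulting strings are distinct, hence independent. We apply that device to three anticommuting strings with variable coefficients.

**Conservation laws of gradient flows.** The use of the Lie closure is due to Marcotte et al. (2023). Nguyen & Montúfar (2026) interpret the rank gap as the excess of symmetries over laws. We do not need their counting theorems, because the closure here is a fixed coordinate subspace. The fields (2) encode the classical angular-velocity formulas for Euler angles. Treating a bracket weakly, by integration by parts, is likewise standard.

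## B THEORETICAL PROOFS

### B.1 Proof of Proposition 2.2

A trajectory can start at any point of $O$, and its velocity is $-\eta$ times an average of one-sample gradients. By the chain rule, $h$ is therefore a law exactly when $\nabla h$ is everywhere orthogonal to all one-sample gradients.

It remains to check that these gradients span $\mathcal W$ for the squared loss. They lie in $\mathcal W$, since $F_\rho$ is a linear combination of the $f_Q$. If $v$ is orthogonal to all of them and $y\in\mathcal Y$, then

$$(F_\rho-y)\operatorname{tr}\big(\rho\,\mathrm d\Phi(v)\big)=0\quad\text{for every density matrix }\rho.$$

The first factor is affine in $\rho$, and it is nonconstant because $\Phi$ has both eigenvalues $\pm1$. So it is nonzero for a dense set of $\rho$, and the second factor vanishes for all $\rho$. Hence $\mathrm d\Phi(v)=0$, that is, $v\perp\mathcal W$. □

### B.2 Proof of Proposition 3.1

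(i) For $g=R_Z(\omega)R_Y(\beta)R_Z(\phi)$, differentiating the three factors in turn gives

$$2i\,\mathrm dg\,g^\dagger=Z\,\mathrm d\omega+(\cos\omega\,Y-\sin\omega\,X)\,\mathrm d\beta+(\sin\beta\cos\omega\,X+\sin\beta\sin\omega\,Y+\cos\beta\,Z)\,\mathrm d\phi.$$

The coefficients of $X,Y,Z$ are those in (2), so $\mathrm dR_1(v)R_1^\dagger=-\frac i2\sum_{j,T}\langle V_{j,T},v\rangle T_j$. Differentiating (1) now yields

$$R_1\,\mathrm d\Phi(v)\,R_1^\dagger=\mathrm dM(v)+\sum_{j,T}\langle V_{j,T},v\rangle\,\tfrac i2[T_j,M].\tag{6}$$

The matrix $\frac i2[T_j,P_A]$ equals $iT_jP_A$ if the two strings anticommute, and is zero otherwise. This proves (3).

(ii) *No string occurs twice in* (3)*, even up to sign.* Up to sign, $iT_jP_A$ is obtained from $P_A$ by changing its nonidentity letter at qubit $j$ into another nonidentity letter. It therefore has the same support as $P_A$. By (S), the support of a string in (3) determines $A$. The position of the changed letter, if there is one, determines $j$, and the new letter determines $T$.

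*Reading off the rows.* It follows that, up to signs and zero rows, the map (3) has rows $\nabla a_A$ and $a_AV_{j,T}$ in the Pauli basis. These fields are generating, because conjugation by $R_1$ is a smooth, smoothly invertible row operation on the Jacobian.

On $\Omega_{\mathrm C}$ we may divide the rows $a_AV_{j,T}$ by $a_A$. The field $V_{j,T}$ occurs exactly when some $P_A$ has a letter outside $\{I,T\}$ at qubit $j$, that is, when $j\notin S_0\cup S_T$.

The $a_A$ are the components of a unit vector in spherical coordinates $(\phi_{2,k},\beta_{2,k})$, so

$$\sum_A\frac{\partial a_A}{\partial\beta_{2,k}}\nabla a_A=\partial_{\beta_{2,k}},\qquad\sum_A\frac{\partial a_A}{\partial\phi_{2,k}}\nabla a_A=\sin^2\beta_{2,k}\,\partial_{\phi_{2,k}}.$$

As $\sin\beta_{2,k}\neq0$ on $\Omega_{\mathrm C}$, we may replace the $\nabla a_A$ by these two coordinate fields. This gives the list (4). Its fields are independent because different qubits use different coordinates, and (2) has determinant $\sin\beta_{1,j}\ne0$. □

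### B.3 Proof of Theorem 4.1

*The ranks.* Work on $\Omega_{\mathrm C}$. Counting the fields in (4) gives $r_0$.

Let $D\subseteq\mathbb R^{6n}$ be spanned by the directions of the coordinates not listed in (5). Then

$$\dim D=6n-q=2+3(n_X+n_Y+n_3)+2n_Z.$$

All fields in (4) take values in $D$, since $\partial_{\omega_{1,j}}$ appears only in $V_{j,Z}$. As $D$ is a fixed subspace, so do their iterated brackets. Thus $\mathcal L\subseteq D$.

By independence, the fields (4) already span the part of $D$ that belongs to the second layer and to the qubits in $S_Z\cup S_3$. At a qubit $j\in S_X\cup S_Y$, the list contains $V_{j,Z}$ and

$$V=\sin\beta\cos t\,\partial_\phi-\sin t\,\partial_\beta,$$

where $t=\omega$ if $j\in S_Y$, and $t=\omega-\pi/2$ if $j\in S_X$. Their bracket is

$$[V,V_{j,Z}]=2\sin\beta\sin t\,\partial_\phi+\cos t\,\partial_\beta.\tag{7}$$

In the $(\partial_\phi,\partial_\beta)$-plane, $V$ and (7) have determinant $\sin\beta\,(1+\sin^2t)\ne0$. Together with $V_{j,Z}$, they span all three directions at $j$. Hence the fields (4) and (7) span $D$, and $\mathcal L=D$. This proves (ii).

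*Completeness.* Let $h\in C^1(O)$ be a law. By Proposition 2.2, the fields (4) annihilate $h$ on $O\cap\Omega_{\mathrm C}$. So do their brackets. Indeed, for smooth fields $V,W$ and a test function $\chi\in C_c^\infty(O\cap\Omega_{\mathrm C})$,

$$\int\chi\,[V,W]h=\int\big((Vh)\operatorname{div}(\chi W)-(Wh)\operatorname{div}(\chi V)\big).$$

For smooth $h$ this is integration by parts, and it extends to $C^1$ functions by mollification. If $Vh=Wh=0$, the continuous function $[V,W]h$ must therefore vanish.

Thus $\nabla h\perp D$ on $O\cap\Omega_{\mathrm C}$, and by density and continuity on all of $O$. On any coordinate box in $O$, this says that $h$ depends only on the coordinates (5).

Conversely, each $\nabla f_Q$ lies in $D$ on $\Omega_{\mathrm C}$, hence everywhere by continuity. By Proposition 2.2, every function that is locally a $C^1$ function of the coordinates (5) is a law. Finally, the gradients of all laws lie in $D^\perp$, which has the $q$ gradients of (5) as a basis. This proves (i). □

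### B.4 Proof of Proposition 4.3

*Sufficiency.* It is enough to show that no string occurs twice in (3), up to sign. Strings with the same index $A$ are always distinct, as in Appendix B.2. Suppose that a string with index $A$ agrees up to sign with one of index $B\ne A$.

Then $P_A$ and $P_B$ have the same support, and their letters differ at no more than two qubits. Wherever the letters differ, both are nonidentity, so they anticommute. Since $P_A$ and $P_B$ anticommute, the number of such qubits is odd, and hence equals one. The third string $P_C=\pm iP_AP_B$ is then supported on a single qubit, contrary to the hypothesis.

*Necessity.* None of the three strings is scalar, so suppose that $P_C=\pm T_j$ for some $C$, $T$ and $j$. In (6), only the pairs $(j',T')$ with $j'\notin S_0\cup S_{T'}$ contribute. There are

$$m=2(n_X+n_Y+n_Z)+3n_3$$

such pairs, and each contributes a linear map of rank at most one. The pair $(j,T)$ is among them, because $P_C$ anticommutes with the other two strings.

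Both $\mathrm dM(v)$ and $\frac i2[T_j,M]$ lie in $\operatorname{span}\{P_X,P_Y,P_Z\}$. Both are trace-orthogonal to $M$, the first because $M^2=I$ and the second by cyclicity of the trace. They therefore lie in one plane, independent of $v$. The remaining $m-1$ pairs add at most $m-1$ to the rank. Hence $r_0\le m+1$, whereas the value in Theorem 4.1(ii) is $m+2$. □
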